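# THE PRICE OF ZERO FORGETTING: DRIFT VERSUS STORAGE IN LoRA CONSOLIDATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much storage a continual learner loses by promising never to change a stored adapter. We study memories in which each task is a linear combination of shared rank-one atoms. Error and drift are measured in spectral norm, which controls the output on every input. Suppose $c$ atoms would reach a fixed accuracy if all tasks were known in advance, and allow the learner five times that error. For adapters of bounded rank, zero forgetting then requires $\Theta(c^2)$ atoms in the worst case. Allowing drift $\delta$ changes this to $c\min\{c,\delta^{-2}\}$, up to a logarithmic factor. The upper bounds come from replay-free algorithms. The lower bounds hold even if the learner keeps all past adapters and rebuilds its memory after every task. For bounded rank, a random task order reduces the price to a logarithmic factor. For high rank it does not: on a family of $T$ tasks of rank $r\ge T$, in any order, the optimal size is $Tr/(1+\delta T^{1/4})$ up to logarithms. Finally, for every fixed $\varepsilon>0$, there are streams on which drift $\varepsilon$ saves an arbitrarily large factor over zero forgetting.

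## 1 INTRODUCTION AND BACKGROUND

A continual learner receives tasks one at a time and must keep old tasks working as it adds new ones (McCloskey & Cohen, 1989). When each task is a low-rank adapter of a frozen model (Hu et al., 2022), this is a storage problem. Separate adapters never interfere, but their total size grows with every task. *Consolidation* stores common directions once and gives each task coefficients over them.

Recent methods disagree on whether consolidation may alter tasks already stored. Share (Kaushik et al., 2026) recomputes its basis after each task, so earlier adapters drift. COLORS (Anonymous, 2026) may change a task's coordinates but not the adapter they describe. On 16 public adapters, it comes close to the *one-shot optimum*, which compresses all adapters together. Neither work determines what this promise costs in general.¹

Zero forgetting is a weaker requirement than freezing the basis. If adapters are stored exactly, a learner can reconstruct them and recompress from scratch after every task, so zero forgetting costs no storage. Any cost must come from lossy storage, where the learner commits to an approximation of each task before seeing the next.

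We show that this cost is quadratic, and we determine how it falls as drift is allowed (Table 1). The reason is that a good joint compression spreads a trace of every task into the approximation error of the others. A learner cannot put a trace of a future task into an adapter on arrival. It has to add that trace later, and this change is drift.

**Table 1:** Optimal number of rank-one atoms under spectral error. Here $c$ is the one-shot size, $\kappa=\min\{c,\delta^{-2}\}$, and $N$ is the layer width. The first three rows fix the rank and the accuracy.

| Streams | Drift | Atoms | Result |
|---|---|---|---|
| Bounded rank, worst order | $0$ | $\Theta(c^2)$ | Theorems A, B |
| Bounded rank, worst order | $\delta$ | $c\kappa$, up to $\log 2\kappa$ | Theorems A, B |
| Bounded rank, random order | $0$ | $O(c\log 2T)$ in expectation | Proposition 1 |
| All-pairs stream, $r\ge T$, any order | $\delta$ | $Tr/(1+\delta T^{1/4})$, up to $\mathrm{polylog}\,N$ | Theorem C |

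¹ Appendix B discusses earlier work and the origin of our tools.

## 2 METHOD: CONSOLIDATION WITH A DRIFT BUDGET

The method has two stages. The first grows a left and a right subspace that nearly contain every task. The second places atoms inside these subspaces, using fewer atoms when more drift is allowed.

### 2.1 Task Representation and Drift

Adapters $D_1,\dots,D_T\in\mathbb R^{o\times d}$ for one layer arrive in sequence. Each has rank at most $r$ and spectral norm $\|D_t\|\le1$. An *atom* is a matrix of rank at most one. After task $\tau$, a learner holds a list of atoms and a coefficient vector for each task $t\le\tau$. The resulting linear combination is the stored version $\widehat D_t^{\,\tau}$. It may depend only on $D_1,\dots,D_\tau$ and the learner's randomness. We define

$$
\text{error}=\max_{t\le\tau}\|\widehat D_t^{\,\tau}-D_t\|,\qquad \text{drift}=\max_{t\le\tau}\|\widehat D_t^{\,\tau}-\widehat D_t^{\,t}\|.
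$$

The learner's *size* is the largest number of atoms it holds at one time. *Zero forgetting* means zero drift. A private residual of rank $\rho$ counts as $\rho$ atoms, so the model includes COLORS.

The *one-shot size* $c_\varepsilon$ is the least number of atoms whose span contains a matrix within $\varepsilon$ of every $D_t$. We assume $c_\varepsilon\ge1$.

The spectral norm is the natural measure when adapters are consolidated without their data. For inputs of norm at most one and an $L$-Lipschitz loss, spectral error $\varepsilon$ changes the risk by at most $L\varepsilon$ under every input distribution.

Throughout, $C$ denotes absolute constants, $a_\eta>0$ denotes constants depending only on $\eta$, and $\lambda=\log_2(2/\varepsilon^2)$.

### 2.2 Append-Only Subspaces

We keep orthonormal bases $U$ and $V$, with projections $P=UU^\top$ and $Q=VV^\top$. When $D_t$ arrives, we append top left singular vectors of $(I-P)D_t$ to $U$, one at a time, until $\|(I-P)D_t\|\le2\varepsilon$. We treat $V$ and $D_t^\top$ in the same way. The updated projections $P_t,Q_t$ satisfy

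$$
\|D_t-P_tD_tQ_t\|\le4\varepsilon. \tag{1}
$$

A volume argument shows that neither basis ever exceeds $c_\varepsilon\lambda$ vectors. For zero drift, we use all products $uv^\top$ of a left and a right basis vector as atoms, and store $P_tD_tQ_t$.

### 2.3 A Dictionary on Growing Subspaces

For drift $\delta>0$, let $n$ be the least power of two that is at least both basis sizes. Pad $U$ and $V$ with zero columns to width $n$. Fix $O(nr/\delta^2)$ matrices $p_lq_l^\top\in\mathbb R^{n\times n}$ whose span approximates every rank-$r$ contraction within $\delta/2$. Gaussian vectors work with probability at least $1/2$ (Proposition S2). Our atoms are

$$
A_l=(Up_l)(Vq_l)^\top. \tag{2}
$$

The coefficients of task $t$ are those of the best spectral approximation to $U^\top D_tV$, found by a semidefinite program. They never change. The atoms move when a zero column of $U$ or $V$ is filled in. When $n$ increases, we freeze the old atoms and open a new dictionary.

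**Theorem A (Storage under a drift budget).** *Let $0<\varepsilon<1/2$ and $c=c_\varepsilon$. On every stream, without knowing $c$ or revisiting old adapters:*

1. *the learner of Section 2.2 has zero drift, error at most $4\varepsilon$, and size at most $(c\lambda)^2$;*
2. *for $0<\delta\le1$, the learner of Section 2.3 has drift at most $\delta$, error at most $4\varepsilon+\delta/2$, and size at most $Ccr\lambda/\delta^2$.*

These bounds do not depend on the number of tasks or the layer dimensions.

## 3 WHEN IS FORGETTING NECESSARY? A STORAGE ANALYSIS

Our lower bounds allow unlimited computation, unlimited side information about the past, and replacement of every atom at every step. The learner also knows the distribution of the stream. We say that it *achieves* $(\eta,\delta,m)$ if, with probability at least $1/2$, it has error at most $\eta$, drift at most $\delta$, and size at most $m$. All proofs are in Appendix C.

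### 3.1 The Quadratic Price

Let $u_1,\dots,u_n$ be hidden orthonormal output directions. The hard stream consists of the tasks $u_ie_j^\top$ for $1\le i,j\le n$, with all tasks for $u_i$ arriving before those for $u_{i+1}$.

**Theorem B (Drift is necessary).** *For every $n\ge2$, there is a distribution over streams of $T=n^2$ rank-one adapters in $\mathbb R^{n^3\times n}$ with the following properties.*

1. *Every stream has $c_\varepsilon\le Cn/\varepsilon^2$ whenever $0<\varepsilon<1$.*
2. *A learner achieving $(\eta,0,m)$ with $\eta<1$ has $m\ge(1-\eta^2)T-9\sqrt T$.*
3. *A learner achieving $(\eta,\delta,m)$ with $\eta<1$ and $0\le\delta\le1$ has*
$$
m\ge a_\eta\,\frac{n\kappa}{\log2\kappa},\qquad \kappa=\min\{n,\delta^{-2}\}.
$$

Thus $O(\sqrt T)$ atoms suffice in hindsight, while an accurate learner with zero forgetting does almost no better than storing all $T$ adapters separately. Part 3 holds even if atoms may have arbitrary rank.

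**Corollary 1 (The drift–storage law).** *Fix $r\ge1$ and $0<\varepsilon<1/5$. Let $m^*(c,\delta)$ be the least size that guarantees error $5\varepsilon$ and drift $\delta$ on all streams of rank at most $r$ with $c_\varepsilon\le c$. For large $c$, $0\le\delta\le2\varepsilon$, and $\kappa=\min\{c,\delta^{-2}\}$,*

$$
\Omega\!\left(\frac{c\kappa}{\log2\kappa}\right)\le m^*(c,\delta)\le O(c\kappa),\qquad m^*(c,0)=\Theta(c^2).
$$

*The constants depend only on $r$ and $\varepsilon$.*

This follows from Theorem A and Theorem B with $n=\lfloor c\varepsilon^2/C\rfloor$. Drift below $c^{-1/2}$ saves at most a logarithmic factor. Above that level, storage falls as $\delta^{-2}$.

### 3.2 When Zero Forgetting Is Cheap

For low-rank adapters, changing the order, the norm, or the storage format removes the quadratic price.

**Proposition 1 (Three cheap cases).** *Let $0<\varepsilon<1/2$ and $c=c_\varepsilon$. Zero drift is attainable in each of the following ways.*

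1. *If tasks arrive in uniformly random order, error $5\varepsilon$ is attainable with expected size $O(cr\lambda\varepsilon^{-2}\log2T)$.*
2. *If the normalization, the error, and $c_\varepsilon$ all use the Frobenius norm, error $2\varepsilon$ is attainable with size $cr\lambda$.*
3. *If each task may store its own low-rank factors in shared bases, error $4\varepsilon$ is attainable with $c\lambda(o+d+2Tr)$ parameters.*

Part 3 is within a factor $2r\lambda$ of the $c(o+d+T)$ parameters in the one-shot atom representation. It combines the format of Share with an append-only basis.

### 3.3 High-Rank Adapters

For high-rank adapters, random order and shared bases no longer remove the gap.

Let $H$ be a simple bipartite graph with $g\ge2$ vertices on each side and $T$ edges. Split the inputs and outputs of an $N\times N$ layer into $g$ blocks of dimension $r$, so that $N=gr$. Each edge $t=(i,j)$ gives a task

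$$
D_t=(e_ie_j^\top)\otimes\theta_t,\qquad \theta_t\in\mathbb R^{r\times r},\quad\|\theta_t\|\le1. \tag{3}
$$

The task reads input block $j$ and writes output block $i$. The learner knows $H$ and the order in advance. Only the matrices $\theta_t$ are unknown. The *all-pairs stream* uses the complete bipartite graph, so $T=g^2$.

**Theorem C (The law for the all-pairs stream).** *Let $r\ge T$ and $0\le\delta\le1$, and fix any order.*

1. *There is a replay-free learner that, for every fixed choice of blocks, has error at most $\delta/2$ and drift at most $\delta$ with probability at least $9/10$. Its size is at most*
$$
C\,\frac{Tr\log^{3/2}N}{1+\delta T^{1/4}}.
$$
2. *For independent Haar orthogonal blocks and any $\eta<1$, a learner achieving $(\eta,\delta,m)$ has*
$$
m\ge a_\eta\,\frac{Tr}{(1+\delta T^{1/4})\log N}.
$$

Here drift, rather than accuracy, determines storage. A learner allowed error $0.99$ and drift $\delta$ needs, up to logarithms, as many atoms as one with error $\delta/2$.

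On sparse graphs, zero forgetting loses nearly the whole benefit of consolidation. If $H$ is $\Delta$-regular, separate adapters use $Tr=\Delta N$ atoms. With orthogonal blocks, the tasks reach every output direction, so any accurate memory needs $\Omega(N)$ atoms.

**Theorem D (Small drift can recover nearly all sharing).** *For every $\Delta\ge3$ and $0<\varepsilon<1$, there is a $\Delta$-regular graph such that the stream (3), with $r=T$, has the following properties in any order.*

1. *For every fixed choice of blocks, a replay-free learner of size $CN\log\Delta$ has error and drift at most $\varepsilon$ with probability at least $9/10$.*
2. *For independent Haar orthogonal blocks and any $\eta<1$, a learner achieving $(\eta,0,m)$ has*
$$
m\ge \frac{a_\eta\,\Delta N}{\log\Delta\,\log(\Delta/\varepsilon)}.
$$

The learner in both theorems keeps a small bank of rank-$r$ adapters. It adds each new task into the bank and reads each task out as a fixed linear combination. The readout cancels interference by following paths in $H$.

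## 4 DISCUSSION AND LIMITATIONS

For shared rank-one atoms under spectral error, exact and approximate retention have different storage requirements, however the memory is rewritten. Small drift can be necessary for compression.

The results concern this format and this norm. They are not lower bounds in bits. Proposition 1 stores the stream of Theorem B cheaply in another format, and the streams of Theorems C and D are block-sparse. The lower bounds also do not contradict the experiments of Anonymous (2026), since they concern constructed streams.

Corollary 1 is tight only for fixed rank and accuracy. We do not know whether the factor $r$ in Theorem A is necessary on general streams. The price of zero forgetting for high-rank adapters in Frobenius norm also remains open. We have not optimized constants and report no experiments.

## A APPENDIX ORGANIZATION

Appendix B reviews related work. Appendix C lists the standard results we use, proves the low-rank results, and then treats graph streams.

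## B RELATED WORK

**Adapter consolidation.** COLORS is the closest work. It supplies the atom format, the zero-forgetting requirement, and the one-shot benchmark, but no storage guarantee against that benchmark. Share bounds the error of a truncated shared subspace. Brüel-Gabrielsson et al. (2025) study offline compression, including the same diagonal format. Random shared factors appear in VeRA (Kopiczko et al., 2024), and randomized superposition of models in Cheung et al. (2019).

**Online approximation.** Growing a subspace when a residual is large is standard in online PCA (Karnin & Liberty, 2015) and lifelong learning (Balcan et al., 2015). DeVore et al. (2013) compare greedy bases with optimal subspaces. Proposition S1 is a version of their determinant argument. Our lower bounds apply to every online learner, including those that discard their basis. Woodruff & Zhou (2026) measure changes to a subspace, whereas we measure changes to the stored objects. Nikolov et al. (2026) obtain polylogarithmically competitive online factorizations when the objective is a factorization norm.

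**Memory lower bounds.** Chen et al. (2022) and Xu (2027) bound the number of bits a learner must retain. Our learners may retain everything. The cost we identify comes from committing to outputs.

**Tools.** Proposition S2 is essentially known. It is a Schatten-class width bound (Carl & Defant, 1997), proved by the small-ball method used for rank-one measurements (Kueng et al., 2017). We include a proof. Proposition S4 uses signed hashing (Charikar et al., 2002). Its plan of restricting an encoding and then counting information follows Katz & Trevisan (2000). Its use of several continuations of one run resembles the forking argument of Pointcheval & Stern (2000).

## C FORMAL PROOFS AND THEORETICAL SETUP

### C.1 Setup and Standard Results

Write $Z_t=\widehat D_t^{\,t}$ for the arrival version of task $t$, and $F_t=\widehat D_t^{\,T}$ for its final version. A run *succeeds* if it meets the stated error, drift, and size bounds. Learners are measurable. In lower bounds, we fix their randomness so that success still has probability at least $1/2$. Matrix inner products are Frobenius, and $\|\cdot\|_*$ is the nuclear norm.

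We use Gaussian symmetry, symmetrization and contraction (Ledoux & Talagrand, 1991), and the following facts.

- **(F1)** For a standard Gaussian matrix $G$ with $n$ rows and fixed $B$, $\mathbb E\|GB\|\le\|B\|_F+\sqrt n\|B\|$ (Halko et al., 2011, Prop. 10.1).
- **(F2)** For fixed $N\times N$ matrices $X_s$ and independent signs $\sigma_s$, $\Pr(\|\sum\sigma_sX_s\|\ge x)\le2Ne^{-x^2/2v}$ whenever $v\ge\max\{\|\sum X_sX_s^\top\|,\|\sum X_s^\top X_s\|\}$ (Tropp, 2012).
- **(F3)** Any $s\ge1$ polynomials of degree at most three in $q$ real variables realize at most $(Cs)^q$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Pollack & Roy, 1993).
- **(F4)** If $\mathbb E_Xe^{sf(X,y)}\le e^{s^2v/2}$ for all $s,y$, then $(\mathbb Ef(X,Y))^2\le2v\,I(X;Y)$ (Xu & Raginsky, 2017, Lemma 1).
- **(F5)** For $\Delta\ge3$ and $\ell\ge2$, there is a $\Delta$-regular graph of girth at least $2\ell$ on at most $\Delta^{2\ell}$ vertices (Erdős & Sachs, 1963).

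### C.2 Upper Bounds for Low-Rank Adapters

**Proposition S1 (Volume bound).** *Let $y_1,\dots,y_k$ be Euclidean vectors, each at distance at least $2\varepsilon$ from the span of its predecessors. Suppose their mean squared norm is at most $\Lambda^2$. Suppose also that their mean squared distance to a subspace of dimension at most $c$, where $c\ge1$, is at most $\varepsilon^2$. Then $k\le c\log_2(2\Lambda^2/\varepsilon^2)$.*

*Proof.* Since $\Lambda\ge2\varepsilon$, we may assume $k>c$. The Gram determinant is at least $(2\varepsilon)^{2k}$. The top $c$ squared singular values of $[y_1,\dots,y_k]$ sum to at most $k\Lambda^2$. By Eckart–Young, the rest sum to at most $k\varepsilon^2$. With $x=k/c$, the arithmetic–geometric mean inequality gives

$$
(2\varepsilon)^{2k}\le\Big(\frac{k\Lambda^2}{c}\Big)^c\Big(\frac{k\varepsilon^2}{k-c}\Big)^{k-c}\le(ex\Lambda^2)^c\varepsilon^{2(k-c)}.
$$

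Thus $4^x\le ex\Lambda^2/\varepsilon^2$. The claim follows from $ex\le2\cdot2^x$. □

**Proposition S2 (A universal dictionary).** *For $0<\rho\le1$, there are at most $Cn/\rho^2$ atoms in $\mathbb R^{n\times n}$ whose span is within spectral distance $\rho\|M\|_F$ of every matrix $M$.*

*Proof.* Take $k=\lceil36^2n/\rho^2\rceil$ independent pairs $p_l,q_l$ of standard Gaussian vectors. If $\|X\|_F=1$, then $p^\top Xq$ has second moment $1$ and fourth moment at most $9$. Hölder's inequality gives $\mathbb E|p^\top Xq|\ge1/3$.

Let $\mathcal X=\{X:\|X\|_*\le1/\rho\}$. Symmetrization and contraction give

$$
\mathbb E\sup_{X\in\mathcal X}\Big(\mathbb E|p^\top Xq|-\frac1k\sum_l|p_l^\top Xq_l|\Big)\le\frac{2}{\rho k}\,\mathbb E\Big\|\sum_lp_lq_l^\top\Big\|.
$$

Two applications of (F1) bound the last expectation by $\sqrt{nk}+\sqrt n(\sqrt k+\sqrt n)\le3\sqrt{nk}$. The right side is therefore at most $1/6$. The supremum is nonnegative, so it is below $1/3$ with probability at least $1/2$.

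On this event, no $X\in\mathcal X$ with $\|X\|_F=1$ is orthogonal to all $p_lq_l^\top$. Hence every $X$ orthogonal to them satisfies $\|X\|_F\le\rho\|X\|_*$. By duality, the spectral distance from $M$ to their span is the maximum of $\langle M,X\rangle$ over such $X$ with $\|X\|_*\le1$. This is at most $\rho\|M\|_F$. □

**Proof of Theorem A.** Each addition to $U$ extends its span by a vector $y=D_tx$, where $x$ is a top right singular vector of $(I-P)D_t$. This vector has norm at most one and distance more than $2\varepsilon$ from the earlier additions. It is also within $\varepsilon$ of the span of the left factors of the $c$ one-shot atoms. Proposition S1 bounds the size of $U$ by $c\lambda$. The same holds for $V$. Together with (1), this proves part 1.

For part 2, apply Proposition S2 with $\rho=\delta/(2\sqrt r)$. The padded matrix $M_t=U^\top D_tV$ has Frobenius norm at most $\sqrt r$. Its approximation therefore satisfies $\|\widehat M_t-M_t\|\le\delta/2$.

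Every later version of task $t$ equals $U'\widehat M_tV'^\top$, where $U',V'$ arise by filling zero columns of $U,V$. The matrix $M_t$ vanishes in the corresponding rows and columns, so $U'M_tV'^\top=P_tD_tQ_t$. Since $\|U'\|,\|V'\|\le1$, every version is within $\delta/2$ of this fixed matrix. This bounds both drift and error. Summing the dictionary sizes over powers of two $n\le2c\lambda$ bounds the size. □

**Proof of Proposition 1.** For part 1, grow the bases as in Section 2.2. Call a task *covered at time $\tau$* if both $\|(I-P_\tau)D_t\|$ and $\|D_t(I-Q_\tau)\|$ are at most $2\varepsilon$.

At times $\tau=1,2,4,\dots$, append a frozen dictionary (2) for the current bases, using $\rho=\varepsilon/\sqrt r$. Store a task $t\in(\tau,2\tau]$ in this dictionary if it is covered at time $\tau$. Store every other task exactly with at most $r$ private atoms. The drift is zero and the error is at most $5\varepsilon$.

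Let $\pi_\tau$ be the probability that a later task is not covered at time $\tau$. By symmetry, it is the same for every later position. It is nonincreasing in $\tau$, because the bases only grow. If task $\tau+1$ is not covered at time $\tau$, it enlarges a basis. Hence $\sum_{\tau<T}\pi_\tau\le2c\lambda$, and so $\tau\pi_\tau\le2c\lambda$. Each doubling period thus adds $O(cr\lambda/\varepsilon^2)$ dictionary atoms and, in expectation, at most $2cr\lambda$ private atoms.

For part 2, select a task if its Frobenius distance from the span of previously selected tasks exceeds $2\varepsilon$. Store selected tasks exactly, and store the projection of every other task onto that span. Proposition S1, applied to vectorized matrices, allows at most $c\lambda$ selections.

For part 3, store $U$, $V$, and a rank-$r$ factorization of each $U^\top D_tV$. Then apply (1). □

### C.3 Proof of the Quadratic Lower Bound

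Split $\mathbb R^{n^3}$ into $n$ blocks of $n^2$ coordinates. Independently for each $i$, let $u_i$ be a uniformly random coordinate vector in block $i$. Present the tasks $D_{(i,j)}=u_ie_j^\top$ in lexicographic order. We call the tasks with first index $i$ *epoch $i$*.

**Part 1.** Apply Proposition S2 with $\rho=\varepsilon$ to the matrices $e_ie_j^\top$. Multiply the atoms on the left by the isometry $[u_1,\dots,u_n]$.

**Part 2.** We may assume $m\le n^2$. Let $\mathcal A_i$ be the sum of the column spaces of all arrival versions before epoch $i$. These spaces are nested, and $\mathcal A_i$ is independent of $u_i$. Put

$$
\gamma_i=\|P_{\mathcal A_i}u_i\|^2\,\mathbf 1\{\dim\mathcal A_i\le n^2\}.
$$

Let $\Pi_i$ project onto block $i$, and let $\mathcal A$ be the largest $\mathcal A_i$ of dimension at most $n^2$. Then

$$
\mathbb E\sum_i\gamma_i\le n^{-2}\,\mathbb E\sum_i\operatorname{tr}(P_{\mathcal A}\Pi_i)\le1.
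$$

By Markov's inequality, some successful run has $\sum_i\gamma_i\le3$. Fix it. Every $Z_t=F_t$ lies in the span of the final $m$ atoms, so $\dim\mathcal A_i\le m\le n^2$ for all $i$.

Let $w_i=(I-P_{\mathcal A_i})u_i$. Then $\|w_i\|\le1$ and $\langle w_i,u_i\rangle=1-\gamma_i$. The linear map $X\mapsto X^\top w_i$ kills every version from earlier epochs. It sends $Z_{(i,j)}$ to within $\eta+\gamma_i$ of $e_j$.

The squared distances from $e_1,\dots,e_n$ to a $k$-dimensional subspace sum to $n-k$. Epoch $i$ therefore increases the dimension of the span of the stored versions by at least

$$
n\big(1-(\eta+\gamma_i)^2\big)\ge n(1-\eta^2-3\gamma_i).
$$

Summing gives $m\ge(1-\eta^2)n^2-9n$.

**Part 3.** Put $\alpha=1-\eta$ and define the $T\times T$ matrix $M[t,s]=\langle F_t,D_s\rangle$. On a successful run, it has rank at most $m$ and diagonal entries in $[\alpha,2]$. The tasks are orthonormal and each $F_t$ has $n$ columns, so $\|M\|_F^2\le4nT$.

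*The upper triangle is small.* For $t=(i,j)$, put

$$
\xi_t=\mathbf 1\{\|Z_t\|\le2\}\sum_{i'>i}\|Z_t^\top u_{i'}\|^2.
$$

The later directions are independent of $Z_t$, so $\mathbb E\xi_t\le4n/n^2$. Some successful run therefore has $\sum_t\xi_t\le12n\le6T$. Fix it.

Later tasks in the same epoch contribute at most $\|(Z_t-D_t)^\top u_i\|^2\le1$ to $\sum_{s>t}\langle Z_t,D_s\rangle^2$. Later epochs contribute $\xi_t$. Also, $\|F_t-Z_t\|_F^2\le\delta^2n$. Consequently,

$$
\sum_{t<s}M[t,s]^2\le\beta T,\qquad\beta=14+2\delta^2n,\qquad \frac{\kappa}{16}\le\frac n\beta\le\kappa.
$$

*A submatrix is nearly triangular.* Let $k=\lfloor\alpha^2T/(12\beta)\rfloor$ and suppose $k\ge1$. Choose a uniformly random principal $k\times k$ submatrix. Write it as $L+R$, where $L$ is lower triangular and $R$ is strictly upper triangular. Then

$$
\mathbb E\|R\|_F^2\le\beta k^2/T,\qquad\mathbb E\|L\|_F^2\le4k+4nk^2/T.
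$$

Some choice is within three times both bounds. For this choice, $\|R\|_F^2\le k\alpha^2/4$ and $\|L\|_F^2\le13k\kappa$.

Each row of $L$ is at distance at least $\alpha$ from the span of the earlier rows. The mean squared distance from these rows to the row space of $L+R$ is at most $\alpha^2/4$. That space has dimension at most $m$. Proposition S1 gives

$$
k\le m\log_2(104\kappa/\alpha^2).
$$

This also holds if $k=0$. Since $m\ge1$ and $k+1>\alpha^2n\kappa/192$, we conclude that

$$
m\ge\frac{\alpha^2n\kappa}{384\log_2(104\kappa/\alpha^2)}.\qquad\square
$$

### C.4 A Bank of Adapters for Graph Streams

**Proposition S3 (Cancelling interference along paths).** *Let $H$ have maximum degree $\Delta\ge2$ and girth greater than $2\ell-2$, where $\ell\ge2$. For an integer $k\ge1$, put $\mu=\sqrt{4\ln\Delta/k}$. There is a replay-free learner of size $2kN$ that, for any fixed blocks, has error at most $\mu^\ell\sqrt{20\Delta\ln N}$ with probability at least $9/10$. Its drift is at most twice its error.*

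*Proof.* By Hoeffding's inequality and a union bound, there are $\Delta$ unit vectors in $\mathbb R^k$ with pairwise inner products at most $\mu$ in absolute value. At each vertex $v$, assign different vectors $w_{v,s}$ from this family to the incident edges $s$. Draw an independent sign $\sigma_s$ for each edge.

After task $\tau$, store

$$
B_{v,l}=\sum_{s\le\tau,\ s\ni v}\sigma_s\,w_{v,s}[l]\,D_s,\qquad l=1,\dots,k.
$$

Each $B_{v,l}$ occupies one block row or one block column, so it has rank at most $r$. The bank has at most $2gkr=2kN$ atoms and is updated by addition.

*Readout.* Define the $T\times T$ matrix $A_L$ by $A_L[s,t]=\langle w_{v,s},w_{v,t}\rangle$ when $s,t$ have the same left endpoint $v$, and zero otherwise. Define $A_R$ using right endpoints. If $z$ lies in the sum of their column spaces, then $\sum_{s\le\tau}z_s\sigma_sD_s$ is a linear combination of the bank, with weights independent of $\tau$.

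Consider the alternating product with $\ell$ factors,

$$
\Xi=(I-A_L)(I-A_R)(I-A_L)\cdots.
$$

Repeated use of $I-XY=(I-X)Y+(I-Y)$ shows that every column of $I-\Xi$ lies in that sum of column spaces. We can therefore store

$$
\widehat D_t^{\,\tau}=\sigma_t\sum_{s\le\tau}(I-\Xi)[s,t]\,\sigma_sD_s=D_t-\sigma_t\sum_{s\le\tau}\Xi[s,t]\,\sigma_sD_s.
$$

*Error.* Each factor of $\Xi$ has zero diagonal and entries at most $\mu$ in absolute value. A nonzero term in $\Xi[s,t]$ comes from edges $s=f_0,f_1,\dots,f_\ell=t$, where consecutive edges are distinct and alternately share left and right endpoints.

The inner edges form a non-backtracking walk of length $\ell-1$ between prescribed endpoints of $s$ and $t$. Two such walks would contain a cycle of length at most $2\ell-2$. There is thus at most one term, and $|\Xi[s,t]|\le\mu^\ell$.

Both $\sum_s\Xi[s,t]^2D_sD_s^\top$ and $\sum_s\Xi[s,t]^2D_s^\top D_s$ are block diagonal, with norm at most $\Delta\mu^{2\ell}$. Apply (F2) and take a union bound over the at most $T^2\le N^4$ pairs $(t,\tau)$. The failure probability is at most $2N^{-5}<1/10$. The drift bound is the triangle inequality. □

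### C.5 The Lower Bound for Graph Streams

**Proposition S4 (Drift limits compression on every graph).** *Let $H$ be any graph as in Section 3.3, let $r\ge T$, and fix any order. For independent Haar orthogonal blocks and $\eta<1$, a learner achieving $(\eta,\delta,m)$ with $\delta\le1$ satisfies*

$$
m\ge\frac{a_\eta\,Tr}{(1+\delta\sqrt g)\log N}.
$$

*Proof.* We hash the final memory to a smaller layer, where it has few parameters. We then show that the hashed memory still carries $\Omega(r^2)$ information about each task.

Put $\alpha=1-\eta$ and $b=\lceil144\alpha^{-2}(1+\delta\sqrt g)\rceil$. Independently of the stream, give every left vertex $i$ a uniform bucket $h(i)\in[b]$ and a sign $\sigma_i$. Give every right vertex $j$ a bucket $h'(j)$ and a sign $\sigma'_j$. These choices are independent, and we denote them collectively by $\omega$. For $t=(i,j)$ and a matrix $X$ with $r\times r$ blocks $X_{i'j'}$, define

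$$
\Phi_t(X)=\sum_{h(i')=h(i)}\ \sum_{h'(j')=h'(j)}\sigma_{i'}\sigma'_{j'}X_{i'j'}.
$$

On success, let $Y_t$ be $\Phi_t(F_t)$ with its entries rounded down to multiples of $\alpha/(4\sqrt r)$. Rounding changes it by at most $\alpha\sqrt r/4$ in Frobenius norm. On failure, set every $Y_t$ to a special symbol. Write $Y=(Y_1,\dots,Y_T)$.

*Step 1: The sketch has small entropy.* Fix $\omega$. Each $\Phi_t(X)$ is a block of $SXS'^\top$, where $S,S'\in\mathbb R^{br\times N}$ are the two signed hashing matrices. On success, $F_t=\sum_{l\le m}\gamma_{tl}u_lv_l^\top$. Every entry of $\Phi_t(F_t)$ is therefore a fixed cubic polynomial in the coordinates of $Su_l$ and $S'v_l$ and the coefficients $\gamma_{tl}$. There are

$$
m(2br+T)\le3mbr
$$

such variables. Since $\|F_t\|\le2$, each entry is at most $2g$ in absolute value. Thus $Y$ is determined by the signs of at most $CN^4/\alpha$ polynomials, one for each entry and rounding threshold. By (F3) and the chain rule,

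$$
\sum_tI(\theta_t;Y_t\mid\theta_{<t},\omega)\le H(Y\mid\omega)\le Cmbr\log(N/\alpha). \tag{4}
$$

*Step 2: Four continuations share one arrival version.* Fix $t=(i,j)$. Let $\omega^-$ be $\omega$ without $\sigma_i$ and $\sigma'_j$, and put $W=(\theta_{<t},\omega^-)$.

For each $(x,y)\in\{\pm1\}^2$, continue the stream after task $t$ with an independent set of future blocks. Let $F^{xy}$ be the final version of task $t$ in that continuation. Let $Y^{xy}$ be its sketch using $\sigma_i=x$ and $\sigma'_j=y$. The four sketches are independent given $(W,\theta_t)$, so

$$
I\big(\theta_t;(Y^{xy})_{x,y}\mid W\big)\le\sum_{x,y}I(\theta_t;Y^{xy}\mid W)=4I(\theta_t;Y_t\mid\theta_{<t},\omega). \tag{5}
$$

Let $\mathcal E$ be the event that all four continuations succeed. By Jensen's inequality, $\Pr(\mathcal E)\ge1/16$.

Write $\Phi_t^{xy}(X)=xyX_{ij}+\Psi^{xy}(X)$. Every term of $\Psi^{xy}$ lacks $x$ or $y$, so $\sum_{x,y}xy\Psi^{xy}(X)=0$ for each fixed $X$. All four continuations have the same arrival version $Z_t$. Applying this identity to $Z_t$ gives

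$$
\frac14\sum_{x,y}xy\,\Phi_t^{xy}(F^{xy})=\frac14\sum_{x,y}F^{xy}_{ij}+\frac14\sum_{x,y}xy\,\Psi^{xy}(F^{xy}-Z_t). \tag{6}
$$

Thus the errors outside block $(i,j)$ cancel, apart from their drift.

*Step 3: The sketches estimate the block.* On $\mathcal E$, the first term on the right of (6) is within $\eta\sqrt r$ of $\theta_t$ in Frobenius norm.

For the second term, fix $X$ with $\|X\|\le\delta$. Each block row and block column has squared Frobenius norm at most $\delta^2r$, and $\|X\|_F^2\le\delta^2gr$. Distinct products of the remaining signs are orthogonal. Hence

$$
\mathbb E_{\omega^-}\|\Psi^{xy}(X)\|_F^2\le\delta^2r\Big(\frac2b+\frac g{b^2}\Big)\le\frac{\alpha^2r}{16}.
$$

The four runs, including the event $\mathcal E$, are independent of $\omega^-$. Conditional on $\mathcal E$, the second term in (6) therefore has expected norm at most $\alpha\sqrt r/4$.

On $\mathcal E$, let $\widehat\theta$ be the projection of $\frac14\sum xyY^{xy}$ onto the Frobenius ball of radius $\sqrt r$. Otherwise, let $\widehat\theta=0$. This is a function of the four sketches. The ball contains $\theta_t$, so after accounting for rounding,

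$$
\mathbb E\big[\|\widehat\theta-\theta_t\|_F\mid\mathcal E\big]\le(1-\alpha/2)\sqrt r.
$$

Using $\langle\widehat\theta,\theta_t\rangle\ge r-\sqrt r\,\|\widehat\theta-\theta_t\|_F$ on $\mathcal E$, we obtain

$$
\mathbb E\langle\widehat\theta,\theta_t\rangle\ge\alpha r/32. \tag{7}
$$

*Step 4: Estimation requires information.* Write a standard Gaussian $r\times r$ matrix as $G=\theta K$, where $\theta$ is Haar orthogonal and independent of $K=(G^\top G)^{1/2}$. By symmetry, $\mathbb EK=\nu I$ for some $\nu$. Hölder's inequality gives

$$
r\nu\ge\frac{(\mathbb E\operatorname{tr}K^2)^{3/2}}{(\mathbb E\operatorname{tr}K^4)^{1/2}}=\frac{r^3}{\sqrt{r^2(2r+1)}},
$$

so $\nu^2\ge r/3$. Since $\mathbb E[G\mid\theta]=\nu\theta$, Jensen's inequality yields

$$
\mathbb Ee^{s\langle A,\theta\rangle}\le e^{s^2\|A\|_F^2/2\nu^2}\le e^{3s^2/2}\qquad\text{for }\|A\|_F\le\sqrt r.
$$

The block $\theta_t$ is independent of $W$. Apply (F4) conditionally on $W$, average, and use (7). The left side of (5) is then at least $(\alpha r/32)^2/6$. Substituting into (4) gives

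$$
T\alpha^2r^2\le Cmbr\log(N/\alpha),
$$

which is the claim. □

### C.6 Proofs of Theorems C and D

**Proof of Theorem C.** Part 2 is Proposition S4, since $\sqrt g=T^{1/4}$.

For part 1, store the adapters separately if $\delta\sqrt g\le1$. Otherwise, apply Proposition S3 with $\Delta=g$, $\ell=2$, and

$$
k=\big\lceil8\delta^{-1}\ln g\sqrt{20g\ln N}\,\big\rceil.
$$

The complete bipartite graph has girth four, so the proposition applies. The error is at most $\delta/2$, and the size is $2kN=O(g^{3/2}r\delta^{-1}\log^{3/2}N)$. □

**Proof of Theorem D.** Take the bipartite double cover of the graph in (F5). It is $\Delta$-regular, has girth at least $2\ell$, and has $g\le\Delta^{2\ell}$ vertices on each side. With $r=T=g\Delta$, we have $N\le\Delta^{4\ell+1}$.

Apply Proposition S3 with $k=\lceil16\ln\Delta\rceil$, so that $\mu\le1/2$. The size is $O(N\log\Delta)$ and the error is at most

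$$
2^{-\ell}\sqrt{20\Delta(4\ell+1)\ln\Delta}.
$$

This is at most $\varepsilon/2$ for $\ell=\lceil C\log(\Delta/\varepsilon)\rceil$, which proves part 1. Part 2 follows from Proposition S4 with $\delta=0$, because $Tr=\Delta N$ and $\log N=O(\log\Delta\,\log(\Delta/\varepsilon))$. □
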